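# A Short Convergence Proof for Heterogeneous Client Sampling in Multi-Model Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. bound the error of multi-model federated learning (MMFL) under arbitrary client sampling. We prove a sharper estimate from two tangent-line inequalities, one expanded square, and one telescoping sum. The argument needs no smoothness, no virtual iterates, no independence between clients, and no smallness condition on the learning rate. It also covers their learning rate, which depends on the sampled clients.

The original statement needs a correction in the early rounds, where we show that it can fail. We prove it exactly as printed after an explicit initial period. For all rounds, we prove it with a maximum replaced by a sum, which costs at most a factor of two, and with its random right-hand side averaged.

## 1 Introduction

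In MMFL, one pool of clients trains several models at once. The server assigns training tasks at random and divides each returned update by its sampling probability. The main theorem of Zhang et al. ([1, Theorem 4], extended to clients with several processors in [2, Theorem 1]) gives an explicit $O(1/\tau)$ bound on the mean squared error after $\tau$ rounds. This paper gives an elementary route to that bound.

### 1.1 Challenges in the Analysis

**Local drift.** Clients evaluate gradients away from the global model. Controlling this through smoothness brings in step-size restrictions and measures of data heterogeneity. Convexity and the gradient bound already assumed in [2] suffice.

**Unnormalized aggregation.** The aggregation weights sum to one only in expectation, so the new global model need not be an average of local models. We compare every update with the start of its round, which makes normalization unnecessary.

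**A random learning rate.** The learning rate of [2] depends on the sample and therefore biases the update. We show that this bias is of second order.

### 1.2 Our Contributions

1. We give a **short, self-contained convergence proof** under weaker assumptions (Theorem 1).
2. We **recover the bound of [1, 2]** with its original constants (Corollary 2). Only one of its three error terms is needed.
3. We show that **the printed bound can fail in early rounds** (Proposition 3), so the qualifications in Corollary 2 cannot simply be dropped.

Proofs are in Section 5. The convergence argument is entirely contained in Section 5.1.

## 2 Related Work

**Multi-Model Federated Learning.** Bhuyan et al. [3] give guarantees when each client trains one model per round. Zhang et al. [1, 2] allow general probabilities and capacities, adapting the proof of Ruan et al. [4]. That analysis builds on Li et al. [5], who track a virtual average through every local step, with separate lemmas for descent, gradient noise, divergence, and sampling. Our description of the proof in [1, 2] follows its authors' account. We have not checked their supplementary derivation, and we use none of it.

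**Single-Model Client Sampling.** Luo et al. [6] add a sampling error to a full-participation analysis. Karimireddy et al. [7] and Chen et al. [8] treat a whole round as one perturbed step, as we do. They avoid bounded gradients, but need smoothness, a recursive drift estimate, and local steps of order $1/(LK)$, a restriction that the schedule of [2] need not satisfy. Fraboni et al. [9] identified the role of the variance of the total aggregation weight. Rahimi and Kalogerias [10] treat nonsmooth convex losses with normalized averaging, at rate $O(1/\sqrt\tau)$.

**Subgradient Methods.** The closest precedent for our main estimate is Nedić and Bertsekas [11], who use bounded subgradients to compare a cycle of incremental steps with its starting point. Lemma 4 adapts their idea. Bounding the distance to the optimum through the gradient bound appears in [12], and telescoping with polynomial weights is standard [13]. Our contributions are the reduction of the MMFL theorem to these tools, the treatment of its random learning rate, and the correction.

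## 3 System Model

### 3.1 Problem Formulation

The theorem concerns each model separately, so we fix a model and omit its index. Client $i$ has loss $f_i$, data fraction $d_i$, and $B_i$ processors. For a processor $j=(i,b)$, put $f_j=f_i$ and $a_j=d_i/B_i$. Then $\sum_j a_j=1$, and the objective is

$$F=\sum_j a_jf_j .$$

Let $w^*$ be its minimizer, and write $\Delta_\tau=\mathbb E\|w^\tau-w^*\|^2$. The setting of [1, Theorem 4] is $B_i=1$.

### 3.2 MMFL Training Procedure

Each round $\tau=0,1,\dots$ has three stages.

**Task allocation.** Given the past, processor $j$ joins the active set $\mathcal A_\tau$ with probability $p_j^\tau$, which may depend on the past. Define

$$q_j^\tau=\frac{a_j}{p_j^\tau}\mathbf 1\{j\in\mathcal A_\tau\},\qquad H_\tau=\sum_jq_j^\tau .$$

Given the past, $q_j^\tau$ has mean $a_j$ and $H_\tau$ has mean $1$.

**Local training.** Starting at $x_{j,0}=w^\tau$, an active processor takes $K\ge1$ steps

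$$x_{j,t+1}=x_{j,t}-\eta_\tau\nabla f_j(x_{j,t},\xi_{j,t}).$$

Each step uses a fresh mini-batch with an unbiased gradient. The processor returns $G_j=w^\tau-x_{j,K}$.

**Aggregation.** The server sets $w^{\tau+1}=w^\tau-\sum_jq_j^\tau G_j$.

We allow any learning rate of the form

$$\eta_\tau=\frac{16}{\mu\,((\tau+1)K+\gamma_\tau)},\qquad \gamma\le\gamma_\tau\le\gamma+4KH_\tau, \tag{1}$$

where $\gamma>0$ is constant and $\gamma_\tau$ is determined by the past and $\mathcal A_\tau$. This includes every constant offset $\gamma_\tau=\gamma$. It also includes the choice in [2],

$$\gamma=32L/\mu,\qquad \gamma_\tau=\max\{\gamma,\,4KH_\tau\}, \tag{2}$$

where $L\ge\mu$ is the smoothness constant assumed there.

### 3.3 Convergence Analysis

**Assumption 1 (Convexity).** Each $f_j$ is convex and differentiable, and $F$ is $\mu$-strongly convex.

**Assumption 2 (Bounded gradients).** There is a set $\mathcal W$ that almost surely contains the starting point of each round and every point at which a gradient is evaluated. For all $j$ and $x\in\mathcal W$, we have $\mathbb E_\xi\|\nabla f_j(x,\xi)\|^2\le\bar\sigma^2$.

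**Assumption 3 (Lower-bounded probability).** All probabilities satisfy $p_j^\tau\ge\theta>0$.

These follow from the assumptions of [2]. We make $\mathcal W$ explicit because a strongly convex function cannot have bounded gradients on the whole space [14]. Read globally, the hypotheses of [2] would describe no instance.

**Theorem 1 (Convergence).** *Under Assumptions 1–3 and the learning rate (1), every $\tau\ge0$ satisfies*

$$\Delta_\tau\le\Big(\frac{\gamma}{\tau K+\gamma}\Big)^{16}\Delta_0+\frac{(16/\mu)^2}{(\tau K+\gamma)^2}\sum_{r=0}^{\tau-1}y_r, \tag{3}$$

*where $y_r=\bar\sigma^2\big(\tfrac32K^2\,\mathbb E[H_r^2]+2K(K-1)\big)$.*

In our notation, the bound printed in [1, 2] is

$$\Delta_\tau\le\frac{V_\tau}{(\tau K+\gamma_\tau)^2},\qquad V_\tau=\max\{\gamma_\tau^2\Delta_0,\ \Sigma_\tau\}. \tag{4}$$

Here $\Sigma_\tau=(16/\mu)^2\sum_{r<\tau}z_r$ and $z_r=\mathbb E[Z_g^r+Z_l^r+Z_p^r]$, with

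$$
\begin{aligned}
Z_g^r&=K\sum_j\frac{a_j^2\sigma_j^2}{p_j^r}+4LK\sum_ja_j\Gamma_j+\Big(\max_j\frac1{a_j}\Big)\sum_j\frac{a_j^2}{p_j^r}\sum_{t<K}\|\nabla f_j(x_{j,t})\|^2,\\
Z_l^r&=\frac{2K^3\bar\sigma^2\sum_iB_i}{e_w^2e_f^2\theta}\sum_j(q_j^r-a_j)^2f_j(w^r)^2,\\
Z_p^r&=\Big(\frac2\theta+K\Big(2+\frac{\mu}{2L}\Big)\Big)K^2\bar\sigma^2+\frac{2K^3\bar\sigma^2}{\theta}(H_r-1)^2 .
\end{aligned}
$$

The number $\sigma_j^2$ bounds the mini-batch variance, and $\Gamma_j=f_j(w^*)-\min f_j$. The positive constants $e_w$ and $e_f$ are lower bounds on $\|w^*-\arg\min f_j\|$ and $\|\nabla f_j(w^r)\|$. The next result uses only that $Z_g^r$ and $Z_l^r$ are nonnegative.

**Corollary 2 (The bound of Zhang et al.).** *In the setting of Theorem 1, the following hold, even with $Z_g^r$ and $Z_l^r$ deleted from $z_r$.*

*(a) Inequality (4) holds exactly as printed whenever $\tau K\ge\max\{\gamma/8,\ 3(\gamma_\tau-\gamma)\}$. For schedule (2), it therefore holds for every sampling outcome once*

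$$\tau\ge\max\Big\{\frac{4L}{\mu K},\ \frac{12}{\theta}\Big\}.$$

*(b) For schedule (2) and every $\tau\ge0$,*

$$\Delta_\tau\le\mathbb E\left[\frac{\gamma_\tau^2\Delta_0+\Sigma_\tau}{(\tau K+\gamma_\tau)^2}\right]\le2\,\mathbb E\left[\frac{V_\tau}{(\tau K+\gamma_\tau)^2}\right].$$

*(c) For a constant offset $\gamma_\tau=\gamma$ and every $\tau\ge0$,*

$$\Delta_\tau\le\frac{\gamma^2\Delta_0+\frac5{12}\Sigma_\tau}{(\tau K+\gamma)^2}\le\frac{17}{12}\cdot\frac{V_\tau}{(\tau K+\gamma)^2}.$$

We do not prove (4) verbatim for all rounds, because that statement is false.

**Proposition 3 (Early rounds).** *Use schedule (2). There are instances satisfying all assumptions of [2], with the gradient bound read as in Assumption 2, that have the following properties.*

*(a) For any given $\tau\ge1$ and $L\ge34\tau$, inequality (4) fails at round $\tau$, with $\mu=K=1$ and full participation.*

*(b) For any given $C>0$, with positive probability,*

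$$\Delta_1>C\,\frac{\gamma_1^2\Delta_0+\Sigma_1}{(K+\gamma_1)^2}.$$

Part (a) shows that keeping the maximum can require an initial period proportional to $L/\mu$. Part (b) shows that no constant factor can replace the expectation in Corollary 2(b).

**Remark 1 (Variants).** The slides [1] write a constant $\gamma$ in the learning rate and $\gamma_\tau$ in the bound. With $\gamma=32L/\mu$, parts (a) and (b) of Corollary 2 cover this reading too, since their proofs use the learning rate only through (3). Section 5.4 treats probabilities computed from the current round's updates.

**Interpretation.** The second term of (3) is $O\big(\bar\sigma^2\max_r\mathbb E[H_r^2]/(\mu^2\tau)\big)$, uniformly in $K$. It is smaller than the corresponding term of (4) by a factor of order at least $K$ for large $\tau$. Sampling enters only through the participation variance $\mathbb E[H_r^2]-1$. This does not argue against gradient-based or loss-based sampling in practice, since the uniform constant $\bar\sigma$ hides the differences between clients that those methods exploit.

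## 4 Conclusion

A round of local training acts as one approximate subgradient step from the global model. This observation proves MMFL convergence for arbitrary sampling probabilities, even when the learning rate depends on the sample. It yields the bound of Zhang et al. after an initial period, and a corrected bound in every round.

## 5 Supplementary Material

### 5.1 Proof of Theorem 1

By Jensen's inequality, $\|\nabla f_j\|\le\bar\sigma$ on $\mathcal W$.

**Lemma 4 (Local training).** *Condition on the past and on $\mathcal A_\tau$, which fixes $w=w^\tau$ and $\eta=\eta_\tau$. The update $G$ of an active processor with loss $f$ satisfies*

$$\mathbb E\|G\|^2\le\eta^2K^2\bar\sigma^2,\qquad \mathbb E\langle G,w-w^*\rangle\ge\eta K\big(f(w)-f(w^*)\big)-\eta^2K(K-1)\bar\sigma^2 .$$

*Proof.* The triangle inequality in $L^2$ gives $(\mathbb E\|x_t-w\|^2)^{1/2}\le\eta t\bar\sigma$. Taking $t=K$ proves the first claim. For $t<K$, convexity at $x_t$ and then at $w$ gives

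$$
\begin{aligned}
\langle\nabla f(x_t),w-w^*\rangle&\ge f(x_t)-f(w^*)-\bar\sigma\|x_t-w\|\\
&\ge f(w)-f(w^*)-2\bar\sigma\|x_t-w\| .
\end{aligned}
$$

Take expectations, sum over $t<K$, and use $\mathbb EG=\eta\sum_{t<K}\mathbb E\nabla f(x_t)$. ∎

Now fix a round and omit its index from $q_j$, $H$, and $\eta$. Put

$$e=w^\tau-w^*,\qquad D_j=f_j(w^\tau)-f_j(w^*),\qquad n_\tau=\tau K+\gamma,\qquad \bar\eta=\frac{16}{\mu n_{\tau+1}}\ge\eta .$$

**Step 1: Expand the square.** We have $w^{\tau+1}-w^*=e-\sum_jq_jG_j$. Lemma 4 and the triangle inequality in $L^2$ give

$$\mathbb E\big[\|w^{\tau+1}-w^*\|^2\,\big|\,\text{past},\mathcal A_\tau\big]\le\|e\|^2-2\eta K\sum_jq_jD_j+\bar\eta^2\bar\sigma^2\big(K^2H^2+2K(K-1)H\big). \tag{5}$$

**Step 2: Replace $\eta$ by $\bar\eta$.** This step is needed only for a nonconstant offset. Strong convexity gives $\mu\|e\|\le\|\nabla F(w^\tau)\|\le\bar\sigma$, so $D_j\le\bar\sigma\|e\|\le\bar\sigma^2/\mu$. By (1),

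$$0\le\bar\eta-\eta=\frac{\mu}{16}\,\eta\bar\eta\,(\gamma_\tau-\gamma)\le\frac\mu4\,\bar\eta^2KH .$$

Hence

$$-2\eta K\sum_jq_jD_j\le-2\bar\eta K\sum_jq_jD_j+\tfrac12\bar\eta^2\bar\sigma^2K^2H^2. \tag{6}$$

**Step 3: Average and telescope.** Given the past, $H$ has mean $1$, and $\sum_jq_jD_j$ has mean $F(w^\tau)-F(w^*)\ge\frac\mu2\|e\|^2$. Thus (5) and (6) yield

$$\Delta_{\tau+1}\le\Big(1-\frac{16K}{n_{\tau+1}}\Big)\Delta_\tau+\bar\eta^2y_\tau . \tag{7}$$

By Bernoulli's inequality, the coefficient of $\Delta_\tau$, whatever its sign, is at most $(1-K/n_{\tau+1})^{16}=(n_\tau/n_{\tau+1})^{16}$. So every round $r$ satisfies

$$n_{r+1}^{16}\Delta_{r+1}\le n_r^{16}\Delta_r+(16/\mu)^2\,n_{r+1}^{14}\,y_r .$$

Sum over $r<\tau$, use $n_{r+1}\le n_\tau$, and divide by $n_\tau^{16}$. This gives (3). ∎

### 5.2 Proof of Corollary 2

Only a comparison of constants remains. Since $\mathbb EH_r=1$ and $0\le H_r\le1/\theta$, the number $h=\mathbb E[H_r^2]=1+\mathbb E[(H_r-1)^2]$ lies in $[1,1/\theta]$. Therefore

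$$z_r\ge\mathbb EZ_p^r\ge2(K+1)K^2\bar\sigma^2h,\qquad y_r\le\Big(\frac72-\frac2K\Big)K^2\bar\sigma^2h .$$

It follows that $y_r\le\lambda z_r$, where

$$\lambda=\frac{7K-4}{4K(K+1)}\le\min\Big\{\frac5{12},\ \frac2{K+2}\Big\}.$$

The two bounds on $\lambda$ reduce to $(5K-6)(K-2)\ge0$ and $K^2-2K+8\ge0$, which hold for all positive integers $K$. Since $x/(\tau K+x)$ is nondecreasing in $x>0$, (3) implies, for every outcome,

$$\Delta_\tau\le\Big(\frac\gamma{n_\tau}\Big)^{14}\frac{\gamma_\tau^2\Delta_0}{(\tau K+\gamma_\tau)^2}+\frac{\lambda\Sigma_\tau}{n_\tau^2}. \tag{8}$$

**(a)** The hypothesis gives $(\gamma/n_\tau)^{14}\le(8/9)^{14}<\frac14$ and $\tau K+\gamma_\tau\le\frac43n_\tau$. Now (4) follows from (8), because $\frac14+\frac5{12}\cdot\frac{16}9=\frac{107}{108}<1$. For schedule (2), use $\gamma_\tau-\gamma\le4K/\theta$.

**(b)** The case $\tau=0$ is immediate. For $\tau\ge1$ we have $n_\tau\ge K+32$, so

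$$\Big(\frac{n_\tau+4K}{n_\tau}\Big)^2\le\Big(\frac{5K+32}{K+32}\Big)^2\le\frac{K+2}2\le\frac1\lambda .$$

The middle inequality holds because $(K+2)(K+32)^2-2(5K+32)^2=K^3+16K^2+512K$. Since $\mathbb E\gamma_\tau\le\gamma+4K$, Jensen's inequality gives

$$\frac{\lambda}{n_\tau^2}\le\frac1{(n_\tau+4K)^2}\le\mathbb E\frac1{(\tau K+\gamma_\tau)^2}.$$

Take expectations in (8) and use $\gamma\le n_\tau$.

**(c)** Set $\gamma_\tau=\gamma$ in (8) and use $\lambda\le\frac5{12}$. ∎

### 5.3 Proof of Proposition 3

Take $K=1$ and two clients, labelled $\pm$, each with one processor and weight $\frac12$. For $w=(u,v)\in\mathbb R^2$, their sample losses are

$$\tfrac12(u-\xi)^2+\tfrac L2(v\mp1/L)^2,$$

where the samples $\xi$ are independent uniform signs. The client losses are $1$-strongly convex and $L$-smooth, with

$$w^*=0,\qquad\sigma_\pm=1,\qquad\Gamma_\pm=\frac1{2L},\qquad e_w=\frac1L .$$

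On $\mathcal W=[-1,1]\times\{0\}$ we have $\nabla f_\pm=(u,\mp1)$, so we may take $e_f=1$ and $\bar\sigma^2=3$.

Consider a round $r$ that starts in $\mathcal W$ and has full participation. Then $H_r=1$ and $\gamma_r=\gamma=32L$. The update keeps $v=0$ and sends $u$ to $(1-\eta_r)u+\eta_r\zeta$, where $\zeta$ is the average of two independent signs. Since $\eta_r<1$, the iterate stays in $\mathcal W$. Writing $b_r=(r+\gamma)^2\Delta_r$ and using $\mathbb E\zeta^2=\frac12$, we get

$$b_{r+1}=\Big(1-\frac{15}{r+\gamma}\Big)^2b_r+128\ge\Big(1-\frac{30}\gamma\Big)b_r+128 . \tag{9}$$

In such a round, $Z_g^r\le\frac12+2+2$, $Z_l^r=0$, and $Z_p^r\le6/\theta+\frac{15}2$. Hence $z_r\le18/\theta$.

**(a)** Use full participation throughout, with $\theta=1$, and start at $(\sqrt{9\tau/2}/L,\ 0)\in\mathcal W$. Then $b_0=256\cdot18\,\tau\ge\Sigma_\tau$, so $V_\tau=b_0$. Also $30b_0/\gamma=4320\,\tau/L<128$. By (9), $b_r\ge b_0$ implies $b_{r+1}>b_0$. Thus $b_\tau>V_\tau$, contradicting (4).

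**(b)** Take $L=1$ and $w^0=0$, and run two rounds. Use full participation in round $0$. In round $1$, sample the clients independently with probability $\theta$ each. By (9), $\Delta_1=128/33^2$ for every $\theta$.

With probability $\theta^2$, both clients are selected in round $1$. On this event $\gamma_1\ge4/\theta$, and

$$\frac{\gamma_1^2\Delta_0+\Sigma_1}{(1+\gamma_1)^2}\le\frac{256\cdot18/\theta}{16/\theta^2}=288\,\theta .$$

Choosing $\theta$ small enough proves the claim. ∎

### 5.4 Probabilities That Depend on Current Updates

In gradient-based sampling, all processors train first, and the server chooses $p^\tau$ from their updates. The learning rate must then be fixed before sampling, so take $\gamma_\tau=\gamma$.

Lemma 4 now holds for every processor, conditionally on the past alone. Given the past and all updates, $q_j$ still has mean $a_j$, so the cross term in Step 1 averages as before. For the quadratic term, Cauchy–Schwarz gives

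$$\Big\|\sum_jq_jG_j\Big\|^2\le H\sum_jq_j\|G_j\|^2\le\frac1\theta\sum_jq_j\|G_j\|^2 .$$

The right side has mean at most $\eta^2K^2\bar\sigma^2/\theta$. Thus (7) and (3) hold with

$$y_r=\bar\sigma^2\big(K^2/\theta+2K(K-1)\big)\le\tfrac12\,\mathbb EZ_p^r .$$

Inequality (8) follows with $\lambda=\frac12$. It gives $\Delta_\tau\le(\gamma^2\Delta_0+\frac12\Sigma_\tau)/(\tau K+\gamma)^2$ in every round, and it gives (4) whenever $\tau K\ge\gamma/8$.
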